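# A Tauberian dichotomy for high dimensional single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which independent, continuously distributed predictors allow a sparse single index model with an arbitrary unknown link to be fitted without a search over subsets. Call a distribution supported on an interval *zero-free* if no exponential $e^{zx}$, $z\in\mathbb C$, that is bounded on its support has mean zero. For zero-free predictors, which include the infinitely divisible ones, the best marginal predictor of the response is always a signal predictor. An $s$-sparse index can then be estimated at the parametric rate $\sqrt{s\log(np)/n}$ once $n\gtrsim s^k\log(np)$, where $k$ is the Hermite rank of the link. The predictor distributions need not be known, and the running time is linear in the size of the data when $n\le p$. For every other distribution, including every bounded one, there are smooth links for which the statistical query complexity is of order $p^s$, and estimation is at least as hard as noisy sparse parity modulo 3.

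*AMS subject classification:* 62J02, 62G08, 68Q32, 40E05

*Keywords:* Single index model; Sparsity; Marginal screening; Tauberian theorem; Statistical queries

## 1. Introduction

Regression problems with many more predictors than observations are usually approached through sparsity. An unknown link function is the simplest way to make a sparse linear model nonlinear, and it leads to the single index model

$$E(Y\mid X)=f^*(X^T\alpha^*),\qquad X\in\mathbb R^p,\tag{1}$$

where $\alpha^*$ has at most $s$ nonzero coordinates. The statistical cost of the unknown index is small. Alquier and Biau [2] show that, for bounded predictors, it adds a term of order $s\log(np)/n$ to the prediction risk. Their estimator has no guarantee on its running time, however, and it is much less clear when the signal predictors can be found without examining about $p^s$ subsets.

The available computational guarantees restrict either the link or the design. Dai et al. [7] allow general designs but need a monotone link. For Gaussian predictors, linear methods work when the link has a linear component [15]. Other links can be treated through their Hermite expansion [8], and Chen et al. [6] obtain nearly matching upper and lower bounds on the sample size for efficient sparse estimation. Extensions beyond the Gaussian case require a known score function [23], spherical symmetry or approximately Gaussian projections [5], or incur a bias that vanishes only when all index coefficients are small [1].

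Radchenko [16] proposed a method, HD-SIM, that needs neither monotonicity nor the linearity condition of inverse regression. It starts from the best marginal predictor of the response and follows a path by local updates. Its theory takes the predictors to be bounded and assumes, in condition A7, that the starting variable is a signal predictor. That condition is presented as the price of simple computation. Nonparametric screening likewise assumes that marginal signals are present [9]. It is natural to ask when the single index structure guarantees such a starting point, and whether any fast method can succeed when it does not.

This paper answers both questions for independent predictors. Its contributions are the following.

1. A necessary and sufficient condition on the predictor distribution is given under which the marginal start is valid for every Lipschitz link. The condition concerns the zeros of the Fourier–Laplace transform. It holds for Laplace, logistic, Student, gamma and lognormal predictors, among others, and fails for all bounded ones.
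2. Under this condition, a fast estimator attains the parametric rate uniformly over sparse indices. The link may be non-monotone or periodic, the predictor distributions may be unknown and different from each other, and the response may be binary or heteroscedastic. The exponent of $s$ in the required sample size matches the known lower bound for Gaussian predictors.
3. When the condition fails, exhaustive search is essentially optimal among statistical query algorithms. Thus the worst-case exponent of $p$ is either $1$ or $s$.

Joshi et al. [12] express the statistical query complexity of a fixed sparse model through a combinatorial leap exponent. Our dichotomy determines the worst case of this exponent over single index models. The use of Wiener's theorem is modeled on its classical role in the completeness of location families; see [13]. The separation of an index into large coefficients and a nearly normal remainder is familiar from the study of threshold functions [21]. The lower bound uses the orthogonality argument of [3], and periodic links are a known source of hardness [22].

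Section 2 introduces the condition, and Section 3 describes the algorithm. The main results are stated in Section 4. Section 5 treats models with several indices, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2. Methodology

Throughout, $X_1,\dots,X_p$ are independent. We write $\mathcal A^*$ for the support of $\alpha^*$, $T^*=X^T\alpha^*$ and $F=f^*(T^*)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable.

A distribution $\mu$ is *regular* if its support is an interval and it has mean zero, variance one, a finite fourth moment and a density of bounded variation.

**Definition.** A regular distribution $\mu$ is *zero-free* if $\int e^{zx}\mu(dx)\ne0$ for every $z\in\mathbb C$ such that $e^{zx}$ is bounded on the support of $\mu$.

The relevant values of $z$ form the imaginary axis when the support is $\mathbb R$, a closed half-plane when it is a half-line, and the whole plane when it is bounded.

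**Example 1.** Let the predictors have a common symmetric distribution with characteristic function $\hat\mu$, and let $F=\cos\{\omega(X_1+\dots+X_s)\}$. Then $E(F\mid X_1)=\hat\mu(\omega)^{s-1}\cos(\omega X_1)$. For normal predictors and $\omega\neq0$ this is never constant. Now truncate the normal distribution symmetrically, at any level, and standardize it. If the resulting support is $[-b,b]$, then $\hat\mu(t)=c\sin(bt)/t+O(t^{-2})$ with $c>0$, so $\hat\mu$ has a real zero $\omega$. At this frequency the regression of $F$ on any $s-1$ predictors vanishes.

**Proposition 1.** *No regular distribution with bounded support is zero-free. A regular distribution is zero-free if it is infinitely divisible, or is a scale mixture of centered normals, or has a strictly decreasing density on a half-line $[b,\infty)$.*

We search for signal predictors one at a time. For $i\neq j$, write

$$0\to j\ \text{ if }E(F\mid X_j)\ne EF,\qquad i\to j\ \text{ if }E(F\mid X_i,X_j)\ne E(F\mid X_i),$$

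where the inequalities are between elements of $L_2$.

To measure these relations, let $\phi_1,\phi_2,\dots$ enumerate the functions $x^a(b-|x|)_+$ with integers $a\ge0$, $b\ge1$. By the Weierstrass theorem they are complete in $L_2(\mu)$ for every $\mu$. Define

$$\sigma^N_{0j}=\max_{l\le N}|\mathrm{Cov}\{Y,\phi_l(X_j)\}|,\qquad \sigma^N_{ij}=\max_{l,l'\le N}|\mathrm{Cov}\{Y\phi_{l'}(X_i),\phi_l(X_j)\}|.\tag{2}$$

The last covariance is the inner product of $E(F\mid X_i,X_j)-E(F\mid X_i)$ with $\phi_{l'}(X_i)\phi_l(X_j)$. Hence $i\to j$ if and only if $\sigma_{ij}^N>0$ for some $N$, and the same holds for $i=0$.

## 3. Path fitting algorithm

The algorithm uses the sparsity bound $s$, the constants $K$ and $k$ of Appendix A, and an integer tuning parameter $N$. Put

$$\kappa=N^{-1}s^{-k/2},\qquad \ell=\lceil N\log(np)\rceil .$$

Let $\mathcal F$ be the class of differentiable functions $g$ on $\mathbb R$ for which $|g(0)|$, $\sup|g'|$ and the Lipschitz constant of $g'$ are at most $K$.

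The $n$ independent observations are divided into three parts of size $\lfloor n/3\rfloor$. Expectations are estimated by the median of $\ell$ block means, and covariances by substituting such estimates.

### 3.1. Starting point

Steps A and B use the first part of the sample, and step C uses the second.

**A. Screening.** Let $S=\{j:\hat\sigma^N_{0j}>\kappa\}$. Starting from $B_0=\{0\}$, form $B_{q+1}$ by adding to $B_q$ every $j$ with $\hat\sigma^N_{ij}>2/N$ for some $i\in B_q$. Put $B=B_3\setminus\{0\}$.

**B. Candidate directions.** Construct vectors $v\in\mathbb R^p$ of two types.

- For $i\in B$ and $l\le N$, let $v_j$ estimate $E\{Y\phi_l(X_i)X_j\}$ for $j\notin B$.
- For $J\subset S$ with $0\le|J|<k$, let $v_j$ estimate $E(YX_j\prod_{i\in J}X_i)$ for $j\in S\setminus(B\cup J)$.

Set all other entries to zero, together with the entries of absolute value at most $\kappa$. The candidates are the nonzero vectors $b+tv/\|v\|$, normalized to unit length. Here $b$ ranges over a $1/N$-net of the unit ball of $\mathbb R^B$, $t\in N^{-1}\mathbb Z\cap[-2,2]$, and $0/0=0$.

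**C. Selection.** Fix a finite set of quadratic splines in $\mathcal F$ that is a $1/N$-net of $\mathcal F$ in the uniform norm on $[-N,N]$. Choose a candidate $\beta$ and a spline $g$ that minimize the estimate of $E\{Y-g(X^T\beta)\}^2$.

The set $B$ will contain all large coefficients, and its size will be bounded independently of $s$ and $p$. One of the vectors $v$ will be nearly proportional to the remaining coefficients.

### 3.2. Index update

The path starts at $\theta=\beta$ and stays in the hyperplane $\beta^T\theta=1$. Given a block size $m$, partition $\mathbb R$ into cells of length $h=m^{-1/2}$. Let $\bar T$ be the midpoint of the cell containing $X^T\theta$. On each of $\ell$ fresh blocks of $m$ observations, compute

$$\frac1{m(m-1)h}\sum_{i<i'}1\{\bar T^{(i)}=\bar T^{(i')}\}\,g'(\bar T^{(i)})\,(Y^{(i)}-Y^{(i')})(X^{(i)}-X^{(i')}).\tag{3}$$

As in [11], pairwise differencing removes the nuisance component. After sorting, (3) can be computed from cell sums in $O(mp)$ operations.

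Let $\hat G$ be the coordinatewise median of the $\ell$ vectors. Soft-threshold $\theta+\eta\hat G$ at level $\lambda=C_0m^{-1/2}$, and project the result onto the hyperplane. The constants $\eta$ and $C_0$ depend only on $K$ and are specified in Appendix C.

Round $q=0,1,\dots$ consists of $N$ such updates with $m=2^qNs$. Perform as many complete rounds as the third part of the sample permits, and return $\hat\alpha=\theta/\|\theta\|$.

## 4. Theoretical investigation

The first result turns the population form of condition A7 in [16] into a conclusion.

**Theorem 1.** *Suppose that the predictors have zero-free distributions, $f^*$ is Lipschitz, and $F$ is not almost surely constant. Then no arrow ends outside $\mathcal A^*$, and every $j\in\mathcal A^*$ is reached from $0$ by a chain of at most three arrows. One arrow suffices if $X_j$ has support $\mathbb R$. In particular, every maximizer of $\mathrm{Var}\{E(Y\mid X_j)\}$ is a signal predictor.*

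Chains are needed for one-sided predictors. Let $X_1,X_2$ be centered standard exponential variables and let $F=f(X_1-X_2)$. If $f$ vanishes on $[0,\infty)$ and $\int_0^\infty f(-t)e^{-t}dt=0$, then $E(F\mid X_1)=0$.

The next result is uniform in the index and allows $s$ to grow. The integer $k$ bounds the Hermite rank of $f^*$, which is the order of its first nonzero Hermite coefficient after the constant term. Every nonconstant Lipschitz link has finite Hermite rank.

**Theorem 2.** *Under conditions C1–C5 of Appendix A, there is an integer $N_0=N_0(\mathcal M,K,k)$ with the following property. For each $N\ge N_0$ there is a constant $C=C(\mathcal M,K,k,N)$ such that, if*

$$n\ge Cs^k\log(np),$$

*then with probability at least $1-1/n$ the algorithm uses at most $Cn(p+s^k+\log n)$ arithmetic operations and*

$$\min_{\pm}\|\hat\alpha\pm\alpha^*\|\le C\sqrt{\frac{s\log(np)}n}.$$

For $n\le p$ the running time is $O(np)$. The error bound is the minimax rate of sparse linear regression [17], with $\log(np)$ in place of $\log(p/s)$. Unlike the bound in [16], it has no nonparametric term. Since $\|f^*(\pm X^T\hat\alpha)-F\|_2\le K\|\pm\hat\alpha-\alpha^*\|$, estimation of the regression function is reduced to univariate smoothing at the same cost.

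For Gaussian predictors and $s=o(\sqrt p)$, Chen et al. [6] prove a statistical query lower bound of order $s^{k^*}$ on the sample size, up to logarithms. Their generative exponent $k^*$ equals the Hermite rank when the response is binary. In this sense the power $s^k$ cannot be improved over the class covered by Theorem 2, although particular designs and noise distributions may allow a smaller one.

We now turn to the converse. Suppose that the predictors have a common regular distribution $\mu$ that is not zero-free. Choose $z$ violating the definition, and let $\chi(x)$ be $e^{zx}$ divided by its supremum modulus on the support. For $0<\rho\le1$ and a set $A$ of size $s$, consider the binary response model

$$P_A(Y=1\mid X)=\frac12+\frac\rho2\,\mathrm{Re}\prod_{j\in A}\chi(X_j).\tag{4}$$

A *statistical query algorithm* with tolerance $\delta$ adaptively submits functions $\psi(X,Y)$ with values in $[-1,1]$, and receives their expectations with errors of at most $\delta$. In *noisy sparse parity modulo 3*, one must recover $A$ from pairs $(\xi,\upsilon)$. Here $\xi$ is uniform on $\mathbb Z_3^p$, and $\upsilon$ equals $\sum_{j\in A}\xi_j$ with a fixed probability $\rho_0>0$ and is uniform otherwise.

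**Theorem 3.** *Let $\mu$ be regular and not zero-free, and let $s\ge2$.*

1. *Model (4) has the form (1) with $\alpha^*=1_A/\sqrt s$. It satisfies C2–C5 with $K$ and $k$ independent of $p$. The response is independent of every set of predictors that omits a member of $A$.*
2. *Let $A$ be uniformly distributed. For any algorithm making $Q$ queries of tolerance $\delta$ and returning a unit vector $\hat\alpha$, there are admissible answers under which*
$$P\big(|\hat\alpha^T\alpha^*|\ge1/2\big)\le\frac{4s}p+\frac{Q}{\delta^2\binom ps}.$$
3. *A randomized coordinatewise map, not depending on $A$, converts each observation of noisy sparse parity modulo 3 into an observation from (4) with $\rho=2^{-s}\rho_0$.*

The difficulty is purely computational. For fixed $s$, exhaustive search identifies $A$ from $O(\log p)$ observations. Part 3 applies beyond the statistical query model, and no algorithm with running time $p^{o(s)}$ is known for the noisy parity problem.

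**Corollary 1.** *For independent predictors with a common regular distribution $\mu$, the following are equivalent.*

(a) *$\mu$ is zero-free.*

(b) *In every model (1) with a Lipschitz link and nonconstant $F$, some marginal regression $E(Y\mid X_j)$ is nonconstant.*

(c) *For all fixed $K,k,s$ and $\epsilon>0$, the index of every model satisfying C2–C5 can be estimated within $\epsilon$, up to sign, from $O(p)$ queries whose tolerance does not depend on $p$.*

(d) *For some $s\ge2$ and all fixed $K,k$, a statistical query algorithm with $Q/\delta^2=o(p^s)$ achieves $|\hat\alpha^T\alpha^*|\ge1/2$ in every model satisfying C2–C5.*

Boundedness of the predictors is usually regarded as a technical convenience. By Proposition 1, it always places the problem on the hard side of this dichotomy. An additional restriction such as A7 is therefore unavoidable for fast statistical query algorithms with bounded designs.

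## 5. Extension to models with several indices

Radchenko [16] closes by asking about regression functions with several components, each having its own index. For zero-free predictors supported on the line, the order of the required search is controlled by the number of indices, whatever the number of signal predictors.

**Theorem 4.** *Suppose that the predictors have zero-free distributions with support $\mathbb R$, and that $E(Y\mid X)=f(\sum_ja_jX_j)$, where $a_j\in\mathbb R^D$ and $f$ is Lipschitz. If the regression function depends on $x_j$, then there is a set $J\ni j$ with $|J|\le D$ and $E(Y\mid X_J)\ne E(Y\mid X_{J\setminus\{j\}})$.*

The bound $D$ is attained by a product of bounded, centered Lipschitz functions of $D$ different predictors.

## 6. Conclusions

For independent predictors with a common regular distribution, a bounded exponential with mean zero is the only obstruction to fast estimation of sparse single index models. In its absence, a path started from marginal information attains the parametric rate with the Gaussian order of sample size. In its presence, the model contains a parity problem.

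The exponents in Theorem 2 are explicit. The constants $N_0$ and $C$ come from compactness and may be large, so the algorithm is not offered as a practical procedure. Explicit constants, and a corresponding characterization for dependent predictors, remain open.

## Appendix A. Theoretical assumptions

Fix $K\ge2$ and an integer $k\ge1$. Let $Z$ be standard normal, let $\mathrm{He}_r$ be the monic Hermite polynomials, and put $c_r=E\{f^*(Z)\mathrm{He}_r(Z)\}$.

- **C1.** The predictors are independent, with distributions in a weakly compact set $\mathcal M$ of zero-free distributions. The fourth moments, and the total variations of the densities, are at most $K$ on $\mathcal M$.
- **C2.** $\|\alpha^*\|=1$ and $|\mathcal A^*|\le s\le p$.
- **C3.** Model (1) holds with $f^*\in\mathcal F$.
- **C4.** $EY^4\le K$.
- **C5.** $Ef^{*\prime}(T^*)^2\ge1/K$, and $|c_r|\ge1/K$ for some $1\le r\le k$.

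Any finite set of zero-free distributions can serve as $\mathcal M$. So can the set of all standardized infinitely divisible distributions obeying the two bounds in C1. That set is tight and weakly closed, and its members have interval supports by [20, Theorem 24.10].

We use the following known results.

**Wiener's theorem** [19, Chapter 9]. If a random vector $W$ has a nowhere vanishing characteristic function, $b$ is bounded and continuous, and $Eb(u+W)=0$ for all $u$, then $b=0$. The usual statement assumes a density, which can be arranged by adding an independent normal vector to $W$.

**Nyman's theorem** [14]; see also [4]. Suppose that the support of $\varrho\in L_1[0,\infty)$ contains $0$, and that its Laplace transform has no zeros in $\mathrm{Re}\,z\ge0$. Then the right translates of $\varrho$ span a dense subspace of $L_1[0,\infty)$.

**Density bound** [18]. If independent variables have densities bounded by $K$, then every orthogonal projection of their vector onto a subspace of dimension $q$ has density at most $(CK)^q$, with $C$ absolute.

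**Zero bias identity** [10]. For a standardized variable $X_j$ there is a variable $X_j^\circ$ such that $E\{X_jb(X_j)\}=Eb'(X_j^\circ)$ for Lipschitz $b$. Moreover, $E|X_j^\circ|=E|X_j|^3/2$.

Finally, the median of $\ell$ independent unbiased estimates with variances at most $V$ has error at most $2\sqrt V$, except with probability $e^{-\ell/8}$. This follows from the inequalities of Chebyshev and Hoeffding.

Below, $c$ and $C$ denote positive constants depending only on $\mathcal M,K,k$. Subscripts indicate further dependence.

## Appendix B. Proof of Theorems 1 and 4

**Theorem 1.** For use in Appendix D, we prove the result for $F=f(T)$ with the more general index

$$T=\tau Z+\sum_{j\ge1}a_jX_j,\qquad \tau\ge0,\quad\sum_j a_j^2<\infty,\tag{5}$$

where all the variables are independent. Let $\mathcal A=\{j:a_j\ne0\}$. By independence, no arrow ends outside $\mathcal A$.

For $j\in\mathcal A$, let $I_j$ be the support of $U_j=a_jX_j$. By Proposition 1 it is a line or a half-line. For finite $J\subset\mathcal A$, define

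$$W_J=T-\sum_{j\in J}U_j,\qquad g_J(u)=Ef(u+W_J).\tag{6}$$

These functions are Lipschitz, and $E(F\mid X_J)=g_J(\sum_{j\in J}U_j)$. Thus $0\to j$ exactly when $g_j$ is nonconstant on $I_j$.

The characteristic function of $W_J$ has no zeros. Indeed, its factors have none, and $|1-Ee^{itU_j}|\le a_j^2t^2/2$ is summable. If $g_J$ were constant, Wiener's theorem applied to the bounded functions $f(\cdot+t)-f$ would make $f$ constant. Hence

$$g_J\text{ is nonconstant on }\mathbb R\text{ for every finite }J.\tag{7}$$

This gives $0\to j$ when $I_j=\mathbb R$. It also gives $0\to j$ for all $j\in\mathcal A$ when $\tau>0$, because $g_j$ is then real analytic. Assume from now on that $\tau=0$.

*Case 1: all $I_j$ are half-lines pointing in the same direction.* By symmetry take $I_j=[b_j,\infty)$, where $b_j<0$, and put $b_J=\sum_{j\in J}b_j$. Suppose that $g_J$ is constant on $[b_J,\infty)$, and let $J'=J\cup\{i\}$ with $i\in\mathcal A\setminus J$.

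We have $g_J(u)=Eg_{J'}(u+U_i)$. For $t>0$, the bounded function

$$y\mapsto g_{J'}(b_{J'}+y+t)-g_{J'}(b_{J'}+y),\qquad y\ge0,$$

is therefore orthogonal to all right translates of the density of $U_i-b_i$. This density satisfies the hypotheses of Nyman's theorem. Consequently $g_{J'}$ is constant on $[b_{J'},\infty)$, with the same value as $g_J$.

If $0\to j$ failed, we could start from $J=\{j\}$ and let $J$ increase to $\mathcal A$. Then $g_J\to f$ uniformly, since $E|W_J|\to0$. So $f$ would be constant on the closure of the increasing union $\bigcup_J[b_J,\infty)$, which contains $T$ almost surely. This is a contradiction.

*Case 2: some $I_i$ is unbounded to the right and some $I_{i'}$ is unbounded to the left,* where possibly $i=i'$. By (7), $g_\emptyset$ is nonconstant on $[0,\infty)$ or on $(-\infty,0]$. By symmetry assume the former. For $u\ge0$ we have $g_\emptyset(u)=Eg_i(u+U_i)$ and $u+U_i\in I_i$. Thus $g_i$ is nonconstant on $I_i$, and $0\to i$.

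Next, $j\to j'$ whenever $j\neq j'$ and $I_j+I_{j'}=\mathbb R$. Otherwise continuity would make $g_{\{j,j'\}}$ constant on $u+I_{j'}$ for each $u\in I_j$. The interiors of these intervals cover $\mathbb R$, which contradicts (7).

It follows that $i$ points to every other member of $\mathcal A$ whose support is unbounded to the left. Likewise, $i'$ points to every other member whose support is unbounded to the right. Every $j\in\mathcal A$ is therefore reached by $0\to i\to j$ or by $0\to i\to i'\to j$, with repetitions omitted. ∎

**Theorem 4.** After restricting $f$ to the span of the $a_i$, we may assume that they span $\mathbb R^D$. Since $a_j\ne0$, it belongs to a basis $(a_i)_{i\in J}$. Put $g(u)=Ef(u+\sum_{i\notin J}a_iX_i)$.

If the two conditional expectations were equal, full support and continuity would give $g(u+ta_j)=g(u)$ for all $u$ and $t$. The characteristic function of $\sum_{i\notin J}a_iX_i$ has no zeros, so Wiener's theorem would give $f(\cdot+ta_j)=f$. The regression function would then not depend on $x_j$. ∎

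## Appendix C. Proof of Theorem 2

We need two lemmas, which are proved in Appendix D. The first concerns large coefficients, and the second concerns indices that have none. Both hold uniformly over the models satisfying C1–C5, for all $s$ and $p$.

**Lemma 1.** *For every $a>0$ there is an integer $M$ with the following property. If $|\alpha_j^*|\ge a$, then $j$ is the end of a chain $0\to j_1\to\cdots$ of at most three arrows, each satisfying $\sigma^M\ge1/M$. In addition, $|E\{f^{*\prime}(T^*)\phi_l(X_{j_1})\}|\ge1/M$ for some $l\le M$.*

**Lemma 2.** *For every $\epsilon>0$ there are $a>0$ and an integer $M$ with the following property. If $\max_j|\alpha_j^*|\le a$ and $r$ is as in C5, then $\sigma_{0j}^M\ge|\alpha^*_j|^r/M$ for every $j$. Moreover, for every set $A$ of size $r$,*

$$\Big|E\Big(Y\prod_{i\in A}X_i\Big)-c_r\prod_{i\in A}\alpha_i^*\Big|\le\epsilon\Big|c_r\prod_{i\in A}\alpha_i^*\Big|.$$

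**Step 1: accuracy of the estimated moments.** Every expectation needed in steps A and B belongs to a deterministic list of at most $C_Np^{k+1}$ expectations of variables with second moments at most $C_N$. If $n\ge C_Ns^k\log(np)$, all estimates in these steps are therefore within $\kappa$ of their targets, except with probability $C_Np^{k+1}e^{-\ell/8}$. We work on this event.

The targets vanish for $j\notin\mathcal A^*$. Hence $S$, $B$ and the supports of all the vectors $v$ lie in $\mathcal A^*$. By Bessel's inequality,

$$\sum_j\mathrm{Cov}\{V,\phi_l(X_j)\}^2\le \sup|\phi_l|^2\,EV^2$$

for every $V\in L_2$. Each index added to $B$ has $\sigma^N_{ij}>1/N$, so $|B|\le C_N$.

Step C thus compares at most $C_Ns^{k-1}$ pairs. Their losses have bounded variances, because $E(X^Tu)^4\le(K+3)\|u\|^4$ for all $u$. Its estimates are also within $\kappa$, except with probability $C_Ns^{k-1}e^{-\ell/8}$. Steps A–C cost at most $C_Nn(p+s^k)$ operations.

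**Step 2: one candidate is close to $\alpha^*$.** Fix $0<\epsilon_1<1/10$. Take $a$ and $M$ from Lemma 2 with $\epsilon=\epsilon_1$, decreasing $a$ so that $ka^2\le\epsilon_1^2$. We claim that, for all sufficiently large $N$, step B produces a vector $v$ such that

$$\|v/\Lambda-\alpha^*_{B^c}\|\le3\epsilon_1\tag{8}$$

for some scalar $\Lambda\neq0$.

Suppose first that $\max_j|\alpha_j^*|\le a$. For $j\notin S$, Lemma 2 gives $|\alpha_j^*|^r\le2M\kappa$. When $N\ge2M$, this implies

$$|\alpha^*_j|\le(2M/N)^{1/k}s^{-1/2},\qquad j\notin S.$$

Let $J$ index the $r-1$ largest coefficients in absolute value. Then $\|\alpha_J^*\|\le\epsilon_1$, so the other coefficients have norm at least $1/2$. Each coefficient in $J$ is therefore at least $1/(2\sqrt s)$ in absolute value, and $J\subset S$ for large $N$.

Take the vector $v$ associated with $J$, and let $\Lambda=c_r\prod_{i\in J}\alpha_i^*$. Then $|\Lambda|\ge cs^{-(k-1)/2}$. Estimation and thresholding change each entry of $v$ by at most $2\kappa$. By Lemma 2, the left side of (8) is at most

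$$\epsilon_1+2\kappa\sqrt s/|\Lambda|+\|\alpha^*_J\|+\|\alpha^*_{S^c}\|\le2\epsilon_1+C/N+(2M/N)^{1/k}.$$

This proves (8) in the first case.

Suppose next that $\max_j|\alpha_j^*|>a$. Lemma 1 supplies $M'$, $i$ and $l\le M'$ such that $\sigma_{0i}^{M'}\ge1/M'$ and

$$\Lambda=E\{f^{*\prime}(T^*)\phi_l(X_i)\}\quad\text{satisfies}\quad|\Lambda|\ge1/M'.$$

For $N>3M'$ we have $i\in B$. For $j\ne i$, the zero bias identity, with $X_j^\circ$ independent of $X$, gives

$$E\{Y\phi_l(X_i)X_j\}=\alpha_j^*E\big[\phi_l(X_i)f^{*\prime}\{T^*+\alpha_j^*(X_j^\circ-X_j)\}\big].$$

This differs from $\Lambda\alpha_j^*$ by at most $C_{M'}\alpha_j^{*2}$. Apply Lemma 1 again, at level $a'=\epsilon_1/(M'C_{M'})$. For large $N$, step A follows all the resulting chains, so $|\alpha_j^*|<a'$ outside $B$. For the vector associated with $(i,l)$, the left side of (8) is at most $\epsilon_1+2M'\kappa\sqrt s\le\epsilon_1+2M'/N$. This proves the claim.

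By (8), some candidate lies within $6\epsilon_1+4/N$ of $\alpha^*$. The fourth moment bound shows that some spline $g_0$ in the net has $\|g_0(T^*)-F\|_2\le C/N$. The selected pair therefore satisfies

$$\|g(X^T\beta)-F\|_2^2\le C(\epsilon_1+1/N)^2+2\kappa .$$

Since $\epsilon_1$ is arbitrary, this error tends to zero as $N\to\infty$, uniformly over the models.

**Step 3: identifiability.** We claim that, for every $\epsilon>0$ and all sufficiently large $N$, there is a sign $e$ such that

$$\|\beta-e\alpha^*\|\le\epsilon,\qquad\|eg'(eT^*)-f^{*\prime}(T^*)\|_4\le\epsilon.\tag{9}$$

Otherwise take counterexamples with $N\to\infty$. Along a subsequence, $f^*$ and $g$ converge locally uniformly, together with their derivatives, to functions $f_\infty$ and $g_\infty$. We may also assume that $\beta^T\alpha^*\to e\in[-1,1]$ and that $(X^T\beta,T^*)$ converges in law to $(U,V)$. Step 2 and C5 give

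$$g_\infty(U)=f_\infty(V)\ \text{ almost surely},\qquad Ef_\infty'(V)^2\ge1/K.$$

If $|e|<1$, the density bound shows that $(U,V)$ has a density. For each $u$, the set $\{v:f_\infty(v)=g_\infty(u),\ f_\infty'(v)\ne0\}$ is countable. Fubini's theorem then gives $f_\infty'(V)=0$ almost surely, a contradiction.

Hence $e=\pm1$ and $U=eV$. The functions $g_\infty(e\,\cdot)$ and $f_\infty$ agree on the support of $V$. This support has no isolated points, because $V$ has a density, so their derivatives agree there too. Both quantities in (9) thus tend to zero, which proves the claim.

**Step 4: one update.** Changing the sign of the index and reflecting the link, assume that $e=1$. Put

$$\theta^*=\alpha^*/(\beta^T\alpha^*),\qquad f_*(t)=f^*\{(\beta^T\alpha^*)t\}.$$

For small $\epsilon$, (9) gives $\|\theta^*-\beta\|\le2\epsilon$ and $\|(f_*'-g')(X^T\theta^*)\|_4\le C\epsilon$.

Condition on the past. Let $\theta$ be the current iterate, and write $d=\theta^*-\theta$, $T=X^T\theta$ and $\Delta=X^Td$. Assume that $\|d\|\le d_0$, where $2\epsilon\le d_0\le1/4$. Then $1\le\|\theta\|\le2$. Put $w=g'(\bar T)$, and let $\pi$ be the probability of the cell containing $T$, divided by $h$. The density bound gives $\pi\le C$.

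The mean of (3) is

$$G=E\{\pi w\,\mathrm{Cov}(X,F\mid\bar T)\}.$$

Its $j$th coordinate is estimated by a U-statistic whose kernel is bounded in absolute value by $Ch^{-1}1\{\bar T=\bar T'\}(R+R')$, where $R=Y^2+X_j^2$. The kernel has second moment at most $C/h$. Its conditional expectation given one observation is bounded by $C\{R+E(R\mid\bar T)\}$, which is bounded in $L_2$. The variance of the U-statistic is therefore at most $C/m+C/(m^2h)\le C/m$. For a suitable $C_0$ and any $\eta\le1$,

$$\eta\max_j|\hat G_j-G_j|\le\lambda\tag{10}$$

except with probability $pe^{-\ell/8}$.

Write $F=f_*(\bar T)+w\Delta+\zeta$. The Lipschitz bounds give

$$|\zeta|\le Ch+C|\Delta|(|\Delta|+h)+|\Delta|\,|(f_*'-g')(X^T\theta^*)|.$$

Define $H=E\{\pi w^2\,\mathrm{Cov}(X\mid\bar T)\}$. By the Cauchy–Schwarz inequality,

$$\|G-Hd\|\le C\|\zeta\|_2\le C(h+d_0\|d\|).\tag{11}$$

Also $0\preceq H\preceq CI$, with $C$ depending only on $K$. Fix $\eta\le1$ so that $\eta H\preceq I$.

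We next bound $d^THd$ from below, for $d\neq0$. Since $d\perp\beta$ and $\|\theta-\beta\|\le1/2$, the component $d_\perp$ of $d$ orthogonal to $\theta$ has norm at least $\|d\|/2$. With $u=d_\perp/\|d_\perp\|$, there is a measurable function $b$ such that

$$d^THd=\|d_\perp\|^2E\big[\pi w^2\{X^Tu-b(T)\}^2\big].$$

When $d_0$ and $h$ are small, (9) and C5 give $Ew^2\ge1/(2K)$. As $|w|\le K$, it follows that $P\{w^2\ge1/(4K)\}\ge1/(4K^3)$. For $L\ge1$ and $t>0$, splitting according to whether $|T|\le L$ gives

$$P(\pi\le t)+P\{|X^Tu-b(T)|\le t\}\le CLt+8/L^2.$$

Here we counted cells for the first term and used the bounded density of $(T,X^Tu)$ for the second. Choose $L$ large, and then $t$ small, so that the right side is at most $1/(8K^3)$. This proves $d^THd\ge c\|d\|^2$, and consequently

$$\|(I-\eta H)d\|^2\le\|d\|^2-\eta\,d^THd\le(1-c\eta)\|d\|^2.\tag{12}$$

Soft thresholding at level $\lambda$ is 1-Lipschitz. It maps any number within $\lambda$ of $\theta_j^*$ to a number within $2\lambda1\{\theta_j^*\ne0\}$ of $\theta_j^*$. The projection is nonexpansive and fixes $\theta^*$. On the event (10), the new iterate therefore satisfies

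$$\|\theta^{\rm new}-\theta^*\|\le\|\theta+\eta G-\theta^*\|+2\lambda\sqrt s.$$

Fix $d_0$ sufficiently small and take $\epsilon=d_0/2$. By (11) and (12), there is a constant $\gamma<1$ such that

$$\|\theta^{\rm new}-\theta^*\|\le\gamma\|d\|+C\sqrt{s/m}.\tag{13}$$

**Step 5: the path.** Take $N$ so large that (9) holds, $C/\sqrt N\le(1-\gamma)d_0$ and $\gamma^N\le1/2$. Since $m\ge Ns$, inequality (13) keeps all iterates within $d_0$ of $\theta^*$. The error $e_q$ after round $q$ satisfies $e_q\le e_{q-1}/2+C2^{-q/2}$, and hence $e_q\le C2^{-q/2}$.

The last complete round has $2^{q+2}N^2s\ell\ge\lfloor n/3\rfloor$. Normalization changes the error by a factor of at most two, so the stated bound follows. The updates cost $O\{n(p+\log n)\}$ operations.

The total failure probability is at most $C_N(p^{k+1}+np)e^{-\ell/8}$. This is at most $1/n$ when $N\ge8(k+3)$ and $n\ge C_N$. ∎

## Appendix D. Proof of Lemmas 1 and 2

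**Lemma 1.** Suppose that for every $M$ there is a counterexample. In each one, order the coefficients by decreasing absolute value and append infinitely many noise predictors with a distribution from $\mathcal M$. The offending index satisfies $j\le a^{-2}$.

Pass to a subsequence along which $j$ is fixed, each $\alpha_i^*$ tends to a limit $a_i$, and each predictor distribution converges in $\mathcal M$. We may also assume that $f^*$ and $f^{*\prime}$ converge locally uniformly to $f$ and $f'$.

Since $|\alpha_i^*|\le i^{-1/2}$, we have $\sum_{i>q}|\alpha_i^*|^3\le q^{-1/2}$. The characteristic function of $\sum_{i>q}\alpha_i^*X_i$ at $t$ is therefore within $C|t|^3q^{-1/2}$ of that of a centered normal variable with the same variance. Let $M\to\infty$ and then $q\to\infty$. It follows that $T^*$ converges in law to the index (5) with $\tau^2=1-\sum a_i^2$, jointly with any finite set of predictors. The variables $F$ are bounded in $L_2$, so each covariance in (2) converges.

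In the limit, $Ef'(T)^2\ge1/K$, and $T$ has a density because $a_j\ne0$. Thus $f(T)$ is not constant. Appendix B supplies a chain $0\to j_1\to\cdots$ of at most three arrows ending at $j$. Each arrow is witnessed by a nonzero covariance in (2).

Furthermore, $g_{j_1}$ is continuously differentiable and nonconstant on the interval $I_{j_1}$. Hence $E\{f'(T)\mid X_{j_1}\}=g_{j_1}'(U_{j_1})$ is not almost surely zero, and $E\{f'(T)\phi_l(X_{j_1})\}\ne0$ for some $l$.

These finitely many quantities are eventually bounded away from zero along the subsequence. This contradicts the choice of the counterexamples. ∎

**Lemma 2.** Uniformly over $\mu\in\mathcal M$,

$$|\hat\mu(t)|\le(1+t^2)^{-c},\qquad|\hat\mu'(t)|\le|t|.$$

The second bound follows from standardization. The first follows from Taylor's formula near zero, from $|\hat\mu(t)|\le K/|t|$ for large $|t|$, and from compactness in between.

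For $|A|\le k$, let $\nu$ be the law of $\sum_{j\notin A}\alpha_j^*X_j$, and put $g_A(u)=\int f^*(u+x)\nu(dx)$. Concavity gives $\log(1+xt^2)\ge(x/b^2)\log(1+b^2t^2)$ for $0\le x\le b^2$. If $a\le b$ and $(k+1)a^2\le1/2$, the product rule therefore yields

$$|\hat\nu(t)|+|\hat\nu'(t)|\le(1+|t|)(1+b^2t^2)^{-c/(2b^2)}.$$

Fix $b$ so small that the right side is at most $C(1+|t|)^{-k-2}$.

Along any sequence of models and sets $A$ with $a\to0$, we have $\hat\nu(t)\to e^{-t^2/2}$. Let $\varrho$ be the density of $\nu$, and let $\varphi$ be the standard normal density. By Plancherel's theorem, for $0\le q\le k$, $\varrho^{(q)}\to\varphi^{(q)}$ in $L_2(\mathbb R)$ and $x\varrho^{(q)}(x)$ is bounded in $L_2(\mathbb R)$. Together these facts imply convergence in $L_1(\mathbb R)$. Now

$$g_A^{(q+1)}(u)=(-1)^q\int f^{*\prime}(u+x)\varrho^{(q)}(x)\,dx,\qquad c_r=(-1)^{r-1}\int f^{*\prime}\varphi^{(r-1)}.$$

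Consequently, uniformly as $a\to0$,

$$\max_{1\le q\le k+1}\sup|g_A^{(q)}|\le C,\qquad g_A^{(r)}(0)=c_r+o(1).\tag{14}$$

For $|A|=r$, apply the zero bias identity to each variable in $A$. This gives

$$E\Big(Y\prod_{i\in A}X_i\Big)=\Big(\prod_{i\in A}\alpha_i^*\Big)Eg_A^{(r)}\Big(\sum_{i\in A}\alpha_i^*X_i^\circ\Big)=\{c_r+o(1)\}\prod_{i\in A}\alpha_i^*.$$

As $|c_r|\ge1/K$, the second assertion follows.

For the first assertion, consider the matrix with entries $E\{X_j^{q+q'}(2-|X_j|)_+\}$, $0\le q,q'\le r$. It is positive definite, because $X_j$ has a density and $P(|X_j|<2)\ge3/4$. By compactness, its inverse is bounded over $\mathcal M$. There is therefore a polynomial $P_j$ of degree at most $r$, with bounded coefficients, such that $\psi_j(x)=P_j(x)(2-|x|)_+$ satisfies

$$E\{\psi_j(X_j)X_j^q\}=1\{q=r\},\qquad0\le q\le r.$$

Taylor's formula and (14) give

$$\mathrm{Cov}\{Y,\psi_j(X_j)\}=E\{g_j(\alpha_j^*X_j)\psi_j(X_j)\}=\{c_r+o(1)\}\,\alpha_j^{*r}/r!.$$

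Each $\psi_j$ is a combination, with bounded coefficients, of a fixed finite set of the $\phi_l$. This proves the bound on $\sigma_{0j}^M$. ∎

## Appendix E. Proof of Theorem 3 and Corollary 1

**Theorem 3.** Put $\chi_A=\prod_{j\in A}\chi(X_j)$. This is a positive multiple of $\exp(z\sqrt s\,T^*)$, so (4) is a single index model. The link and its derivatives are bounded on the support of $T^*$. A smooth cutoff outside this interval extends the link to $\mathbb R$ with bounded derivatives.

Since $z\ne0$, the link is nonconstant on the support of $T^*$. Conditions C2–C5 therefore hold for some $K,k$ depending only on $\mu,z,s,\rho$. Integrating $\chi_A$ over any one variable in $A$ gives zero. As $Y$ is binary, this proves part 1.

Let $P_0$ be the law under which $Y$ is a fair coin independent of $X$. Then

$$dP_A/dP_0-1=\rho(2Y-1)\mathrm{Re}\,\chi_A.$$

These functions have norm at most one in $L_2(P_0)$. They are orthogonal for different sets $A$ and $A'$, as is seen by integrating over a variable in $A\setminus A'$. For every query $\psi$, Bessel's inequality gives

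$$\sum_A(E_A\psi-E_0\psi)^2\le1.$$

The answer $E_0\psi$ is thus admissible for all but at most $\delta^{-2}$ sets $A$. Give this answer whenever it is admissible, and condition on the internal randomness of the algorithm. For all but at most $Q/\delta^2$ sets, the output is then one fixed unit vector $u$.

The symmetric matrix $E(\alpha^*\alpha^{*T})$ has nonnegative entries and row sums $s/p$. Hence $E(u^T\alpha^*)^2\le s/p$, and Markov's inequality proves part 2.

For part 3, put $\omega=e^{2\pi i/3}$. Given $(\xi,\upsilon)$, draw independently

$$X_j\sim\big[1+\mathrm{Re}\{\omega^{-\xi_j}\chi(x)\}\big]\mu(dx),\qquad Y\sim\mathrm{Bernoulli}\{(1+\mathrm{Re}\,\omega^\upsilon)/2\}.$$

The first expression is a probability measure, because $|\chi|\le1$ and $\int\chi\,d\mu=0$. Averaging over $\xi$ shows that the $X_j$ are independent with law $\mu$. Given $X$, the $\xi_j$ are independent, and

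$$E(\omega^{\xi_j}\mid X)=\frac13\sum_{a=0}^2\omega^a\big[1+\mathrm{Re}\{\omega^{-a}\chi(X_j)\}\big]=\frac{\chi(X_j)}2.$$

Therefore $E(\omega^\upsilon\mid X)=2^{-s}\rho_0\chi_A$, which gives (4). ∎

**Corollary 1.** Theorem 1 shows that (a) implies (b).

To obtain (c) from (a), enlarge $K$ so that C1 holds with $\mathcal M=\{\mu\}$. The proof of (9) uses the data only through the accuracy $\kappa$ of the estimates in steps A–C. For fixed $s$ and $N$, these steps require $O(p)$ expectations of variables with bounded second moments. Truncation at a constant level turns them into bounded queries of constant tolerance.

Clearly (c) implies (d). Parts 1 and 2 of Theorem 3 show that (b) and (d) both fail when (a) fails. ∎

## Appendix F. Proof of Proposition 1

If the support is bounded, then $\int e^{zx}\mu(dx)$ is entire and of exponential type. If it had no zeros, Hadamard's factorization theorem would make it equal to $e^{bz}$, and $\mu$ would be a point mass.

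A nondegenerate infinitely divisible distribution has unbounded support. Its characteristic function is the exponential of a finite Lévy–Khintchine exponent. When the support is a half-line, the same is true of its Laplace transform on the corresponding closed half-plane [20]. A scale mixture of centered normals has full support and a positive characteristic function.

Finally, let $\varrho$ be a strictly decreasing density on a half-line, shifted to $[0,\infty)$. Its Laplace transform is positive at real $a\ge0$. For $t>0$, the integral $\int_0^\infty e^{-ax}\varrho(x)\sin(tx)\,dx$ is an alternating series with strictly decreasing terms, and so it is positive. The transform therefore does not vanish at $a\pm it$. ∎

## References

[1] A. Ai, A. Lapanowski, Y. Plan, R. Vershynin, One-bit compressed sensing with non-Gaussian measurements, Linear Algebra Appl. 441 (2014) 222–239.

[2] P. Alquier, G. Biau, Sparse single-index model, J. Mach. Learn. Res. 14 (2013) 243–280.

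[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, in: Proc. STOC, 1994.

[4] A. Borichev, H. Hedenmalm, Completeness of translates in weighted spaces on the half-line, Acta Math. 174 (1995) 1–84.

[5] J. Bruna, L. Pillaud-Vivien, A. Zweig, On single index models beyond Gaussian data, arXiv:2307.15804.

[6] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang, Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model, arXiv:2606.15219.

[7] R. Dai, H. Song, R.F. Barber, G. Raskutti, Convergence guarantee for the sparse monotone single index model, arXiv:2105.07587.

[8] R. Dudeja, D. Hsu, Learning single-index models in Gaussian space, in: Proc. COLT, 2018.

[9] J. Fan, Y. Feng, R. Song, Nonparametric independence screening in sparse ultra-high-dimensional additive models, J. Amer. Statist. Assoc. 106 (2011) 544–557.

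[10] L. Goldstein, G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, Ann. Appl. Probab. 7 (1997) 935–952.

[11] B.E. Honoré, J.L. Powell, Pairwise difference estimators of censored and truncated regression models, J. Econometrics 64 (1994) 241–278.

[12] N. Joshi, T. Misiakiewicz, N. Srebro, On the complexity of learning sparse functions with statistical and gradient queries, arXiv:2407.05622.

[13] L. Mattner, Some incomplete but boundedly complete location families, Ann. Statist. 21 (1993) 2158–2162.

[14] B. Nyman, On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces, Thesis, Uppsala, 1950.

[15] Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, IEEE Trans. Inform. Theory 62 (2016) 1528–1537.

[16] P. Radchenko, High dimensional single index models, J. Multivariate Anal. 139 (2015) 266–282.

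[17] G. Raskutti, M.J. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, IEEE Trans. Inform. Theory 57 (2011) 6976–6994.

[18] M. Rudelson, R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, Int. Math. Res. Not. (2015) 9594–9617.

[19] W. Rudin, Functional Analysis, second ed., McGraw-Hill, 1991.

[20] K. Sato, Lévy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.

[21] R.A. Servedio, Every linear threshold function has a low-weight approximator, Comput. Complexity 16 (2007) 180–209.

[22] M.J. Song, I. Zadik, J. Bruna, On the cryptographic hardness of learning single periodic neurons, arXiv:2106.10744.

[23] Z. Yang, K. Balasubramanian, H. Liu, On Stein's identity and near-optimal estimation in high-dimensional index models, arXiv:1709.08795.
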